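# A Shared Error Threshold for Retaining Rare Nash Equilibria under Small-Sample Coevolutionary Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-elitist evolutionary algorithm that picks each parent from $k$ candidates cannot keep a rare solution when mutation flips more than $\ln k$ bits on average. The known general conditions under which a coevolutionary algorithm loses a strict Nash equilibrium give this same threshold. We show that, in the worst case over zero-sum games, the two populations have to share it. Let population $p$ use $k_p$ candidates and mutation rate $\chi_p/n$, and suppose that $\chi_1/\ln k_1+\chi_2/\ln k_2>1$. For every $\varepsilon\in(0,1)$, large population size $\lambda$, and $n\ge\lambda^4$, we construct a game and initial populations in which an equilibrium starts with $\lambda^{1-\varepsilon}$ copies, yet is lost within $O(\log\lambda)$ generations with high probability. This holds for every selection operator that uses only the payoffs in a random sample of size at most $\lambda^c$, for a small constant $c>0$, provided that $k_1=k_2$ or the operator meets a mild fairness condition. The threshold is sharp: when the sum is below 1, a constant sample size lets a polynomially rare equilibrium spread and persist in every zero-sum game with a strict saddle point.

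## 1 Introduction

Coevolutionary algorithms (CoEAs) search for equilibria of large games by evolving one population for each player. As they have no objective fitness with which to recognise their best solution so far, they can find an equilibrium and then forget it. It is therefore important to know how much mutation they tolerate.

Benford and Lehre [1] study this question in terms of the probability $q$ that mutation leaves a pair of parents unchanged. Their Theorem 3.6 gives two negative results for operators that choose each parent from $k$ random candidates. If $q<\gamma/(1-(1-\gamma)^k)$, a bound that tends to $1/k$ as $\gamma\to0$, then the proportion of pairs on the equilibrium can dip below its initial value $\gamma$. If $q<1/k^2$, then this proportion collapses to almost zero.

Only the second result shows that the equilibrium is forgotten, since a dip may be temporary. For bitwise mutation with rate $\chi/n$ it reads $\chi>\ln k$, which is the error threshold of a single population [6]. In the range $1/k^2<q<1/k$, each population has enough selective pressure to offset its own mutation. We show that the equilibrium can still be lost there, because a game can prevent the populations from applying that pressure at the same time.

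Call $\rho_p=\chi_p/\ln k_p$ the *load* of population $p$. Our contributions are the following.

1. For $\rho_1+\rho_2>1$, we construct a zero-sum game on long bitstrings, with an initial state, from which a rare equilibrium is lost under every payoff-based operator with a small sample (Theorem 3.2 and Corollary 3.3). If $k_1\ne k_2$, we assume that the operator does not almost always discard undefeated candidates. If $k_1=k_2=k$, no such assumption is needed, and the result extends collapse on this game from $q<1/k^2$ to $q<1/k$.
2. We show that the threshold is exact. For $\rho_1+\rho_2<1$, a constant sample size suffices on all zero-sum games with a strict saddle point, given large enough populations (Theorem 3.4).
3. We show that a bound on the sample size is necessary. If both loads are below 1, a sample of size $O(1/a)$ retains a small initial proportion $a$ in large populations (Proposition 3.5). Our lower bound applies up to size $a^{-c}$.

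### 1.1 Related work

Error thresholds originate with Eigen [3]. Lehre proved them for non-elitist evolutionary algorithms [6], and showed that the CoEA called PDCoEA needs exponential time on problems with few optima when $\chi$ exceeds $\ln2$ by a constant factor [7]. That proof examines one population at a time. Besides the general results above, [1] gives sharper bounds for two particular operators, PDCoEA and TSCoEA. Those bounds leave open whether a better operator could do more.

Quasispecies theory has studied how moving optima [8] and host–parasite coevolution [5] alter error thresholds, in deterministic models with prescribed selection dynamics. Here the equilibrium is fixed, the populations are finite, and the bound covers a whole class of operators.

Our construction combines two known phenomena. One is the loss of gradient seen in the numbers games of Watson and Pollack [9]; the benchmark MBJR_2024 in [1] has a similar ordered structure. The other is the advantage of mutationally robust genotypes, known as survival of the flattest [10]. The operator in Theorem 3.4 compares candidates with the maximin and minimax values of a submatrix, an idea related to the pseudo-saddlepoints of Dallant et al. [2].

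### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, and $\mathbb E_t$ for expectation conditional on the history up to generation $t$. The integers $k_1,k_2\ge2$ and reals $\chi_1,\chi_2>0$ are fixed throughout, and all constants may depend on them. We set $k=\max\{k_1,k_2\}$.

## 2 Setting

A *game* is a function $f:\{0,1\}^n\times\{0,1\}^n\to\mathbb R$, maximised by player 1 and minimised by player 2. All our games have a *strict saddle point* $(x^*,y^*)$, meaning that
$$f(x,y^*)<f(x^*,y^*)<f(x^*,y)\qquad\text{for all }x\ne x^*,\ y\ne y^*.$$
This is the class STRICTNASH $\cap$ SINGLETONSOLUTION $\cap$ ZEROSUM of [1].

We use the algorithmic model of [1] with standard bitwise mutation. There are populations $P_t,Q_t$ of size $\lambda$. The next generation consists of $\lambda$ independently produced pairs. Each is obtained by selecting a pair of parents and flipping every bit of player $p$'s parent independently with probability $\chi_p/n$. Thus $q\to e^{-\chi_1-\chi_2}$ as $n\to\infty$.

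Let $a_1(t)$ be the proportion of $x^*$ in $P_t$, and $a_2(t)$ that of $y^*$ in $Q_t$. The departure time of [1] is
$$T^\gamma_{\rm dep}=\min\{t\ge1:a_1(t)a_2(t)\le\gamma\}.$$

**Definition 2.1.** Let $m\ge k$. A *$(k_1,k_2,m)$-operator* samples $x_1,\dots,x_m$ from $P_t$ and $y_1,\dots,y_m$ from $Q_t$, uniformly and independently. It returns $(x_i,y_j)$, where $(i,j)\in[k_1]\times[k_2]$ is drawn from a distribution determined by the $m\times m$ payoff matrix of the sample. We call $x_1,\dots,x_{k_1}$ and $y_1,\dots,y_{k_2}$ the *candidates*.

For $k_1=k_2$, these are $k$-candidate operators in the sense of [1]. PDCoEA has $k=m=2$. TSCoEA, which selects the candidate with the best worst-case payoff against $\ell$ sampled opponents, has $m=k+\ell$.

**Definition 2.2.** A candidate is *undefeated* if, against every sampled opponent, it obtains the best payoff for its player that occurs in the matrix. An operator is *fair* if, for every matrix, it chooses each undefeated candidate with probability at least $1/m$.

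For example, TSCoEA with uniform tie-breaking is fair.

## 3 Retention analysis

### 3.1 Loss through an arms race

**Definition 3.1.** The *ladder game* has parameters $\delta_1,\delta_2,T>0$. A string of player $p$ consists of a level block of $\lceil\delta_pn/\chi_p\rceil$ bits, a flag block of $\lceil n/(\chi_pT)\rceil$ bits, and a nonempty remainder. Its *level* is the number of ones in the level block. Its *flag* is the parity of the flag block. The string $0^n$ has rank $\infty$. Every other string is called a *decoy* and has
$$\text{rank}=2\cdot\text{level}+(p-1)-\text{flag}.$$
The payoff $f(x,y)$ is $1$, $0$ or $-1$ according as the rank of $x$ is greater than, equal to, or less than that of $y$.

The strict saddle point is $x^*=y^*=0^n$, and both strategies are weakly dominant.

Informally, the decoys take turns overtaking each other. While the decoys of player 1 lead, they beat every sampled opponent, so selection cannot distinguish them from $x^*$. They usually keep their rank under mutation, whereas any flip destroys $x^*$. The parameters $\delta_p$ are tuned so that player $p$ trails for a fraction $\theta_p$ of the time, where $\theta_1+\theta_2=1$. The equilibrium strategy of player $p$ then grows at an average rate of at most $\theta_p\ln k_p-\chi_p$. If $\rho_1+\rho_2>1$, both rates can be made negative.

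**Theorem 3.2.** *Suppose $\rho_1+\rho_2>1$, and let $K\ge1$. There are constants $a_0,c,C>0$ such that the following holds for all $a\in(0,a_0]$, $\lambda\ge1/a$ and $n\ge\lambda^4$. There exist a ladder game and initial populations, containing $\lceil a\lambda\rceil$ copies of $x^*$ and of $y^*$, for which*
$$\mathbb P\big[T^{a^K}_{\rm dep}\le C\ln(1/a)\big]\ge1-a^c$$
*under every $(k_1,k_2,m)$-operator with $m\le a^{-c}$, provided that $k_1=k_2$ or the operator is fair.*

The proof is in Appendix A.2. The difficulty is that an operator need not follow the informal picture. It might hold the race back, or favour rare payoff patterns in order to separate $x^*$ from the decoys. We first prove a speed limit for the race. We then show that an operator cannot discard the leading decoys without also discarding the equilibrium. The flags serve this second step, as they let decoys imitate the draw between $x^*$ and $y^*$.

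**Corollary 3.3.** *Suppose $\rho_1+\rho_2>1$, and let $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for all large $\lambda$ and $n\ge\lambda^4$, some ladder game and initial populations with $\lceil\lambda^{1-\varepsilon}\rceil$ copies of $x^*$ and of $y^*$ satisfy*
$$\mathbb P[T^0_{\rm dep}\le C\ln\lambda]\ge1-\lambda^{-c}$$
*under every $(k_1,k_2,m)$-operator with $m\le\lambda^c$, provided that $k_1=k_2$ or the operator is fair.*

*Proof.* Apply Theorem 3.2 with $a=\lambda^{-\varepsilon}$ and $K=3/\varepsilon$. A nonzero value of $a_1(t)a_2(t)$ is at least $\lambda^{-2}>a^K$. ∎

Once extinct, a strategy reappears with probability only $O(\lambda/n)$ per generation.

### 3.2 Sharpness

The following operator ensures that at least one of two rare equilibrium strategies is favoured in almost every selection.

**Algorithm 1** Selection against a reference sample of size $s$

1. Sample $s$ reference individuals from each population. Let $v^-$ and $v^+$ be the maximin and minimax values of their payoff matrix, so $v^-\le v^+$.
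2. Independently sample $k_p$ candidates from each population $p$.
3. Mark a candidate $x$ if $f(x,y)>v^-$ for every reference $y$. Mark a candidate $y$ if $f(x,y)<v^+$ for every reference $x$.
4. For each player, return a uniformly random marked candidate, or a uniformly random candidate if none is marked.

This is a $(k_1,k_2,k+s)$-operator. It is fair, because an undefeated candidate is marked whenever any candidate of its player is.

**Theorem 3.4.** *Suppose $\rho_1+\rho_2<1$, and let $\kappa=\ln k/\ln k_1+\ln k/\ln k_2$. There are constants $s,n_0,\gamma,c,C>0$ such that the following holds for Algorithm 1 on every game with a strict saddle point and $n\ge n_0$. If $a\in(0,1/2]$ and $a_1(0),a_2(0)\ge a$, then, with probability at least $1-C\ln(1/a)e^{-c\lambda a^\kappa}$,*
$$a_1(t)a_2(t)\ge\gamma\qquad\text{for all }C\ln(1/a)\le t\le e^{c\lambda}.$$

The proof is in Appendix A.3. For $k_1=k_2$ we have $\kappa=2$. Hence $\lambda^{1/2+\varepsilon}$ initial copies suffice when $\chi_1+\chi_2<\ln k$, whereas $\lambda^{1-\varepsilon}$ copies can be lost when $\chi_1+\chi_2>\ln k$.

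For $k_1\ne k_2$, the threshold is not a function of $q$. With $(k_1,k_2)=(2,16)$, the rates $(\chi_1,\chi_2)=(0.05,2.4)$ lie below it, although $q\approx0.09$. The rates $(0.6,0.5)$ lie above it, although $q\approx0.33$.

**Proposition 3.5.** *Suppose $\rho_1,\rho_2<1$. There are constants $a_0,n_0,c,C>0$ such that the following holds for $a\in(0,a_0]$, $n\ge n_0$ and every game with a strict saddle point. If $a_1(0),a_2(0)\ge a$, then TSCoEA with tournament sizes $k_1,k_2$ and $\ell=\lceil C/a\rceil$ keeps both proportions at least $a$ for $e^{ca\lambda}$ generations, with probability at least $1-2e^{-ca\lambda}$.*

*Proof.* An equilibrium strategy wins its tournament whenever it is a candidate and the other equilibrium strategy is among the opponents (cf. [1, Lemma B.10]). While both proportions are at least $a$, an offspring of player $p$ is therefore on the equilibrium with probability at least
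$$(1-\chi_p/n)^n\big(1-(1-a)^{k_p}\big)(1-e^{-C}).$$
As $k_pe^{-\chi_p}>1$, suitable constants make this at least $(1+\nu)a$ for some fixed $\nu>0$. A Chernoff bound and a union bound finish the proof. ∎

Finally, $\mathbb E_t[a_p(t+1)]\le k_pe^{-\chi_p}a_p(t)+\chi_p/n$ for every operator in Definition 2.1, so no sample size helps if some $\rho_p>1$. The table gives the worst-case sample size needed to retain a small proportion $a$, when $\lambda$ is a sufficiently large fixed power of $1/a$ and $n\ge\lambda^4$. The lower bound in the middle row assumes $k_1=k_2$ or fairness.

| Loads | Sample size |
|---|---|
| $\rho_1+\rho_2<1$ | $O(1)$ |
| $\rho_1,\rho_2<1<\rho_1+\rho_2$ | $a^{-\Theta(1)}$ |
| $\max\{\rho_1,\rho_2\}>1$ | none suffices |

## 4 Limitations and further directions

Unlike the collapse result in Theorem 3.6 of [1], our lower bound concerns a constructed game and initial state, and operators that see payoffs but not genotypes. It does not cover archives, crossover, or genotype-based diversity mechanisms. Whether these can beat the shared threshold at constant cost per selection is open.

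We do not know whether fairness is needed when $k_1\ne k_2$. Without it, regarding both players as having $k$ candidates still gives loss whenever $\chi_1+\chi_2>\ln k$. Our exponent $c$ is very small, and we have not determined the true exponent of the sample size in the middle regime. Finally, Corollary 3.3 starts from $\lambda^{1-\varepsilon}$ copies, and it remains open whether extinction can be forced from a small constant proportion.

## A Deferred proofs

### A.1 Preliminary results

We use Ville's maximal inequality (see [4]): a nonnegative supermartingale $(Y_t)$ satisfies $\mathbb P[\sup_tY_t\ge y]\le\mathbb E[Y_0]/y$.

**Lemma A.1.** *Let $X_t,L_t\ge0$ be adapted, with $X_0$ deterministic, and let $\tau\le T$ be a stopping time. Suppose that $\mathbb E_t[X_{t+1}]\le L_tX_t+\iota$ whenever $t<\tau$, where either $\iota=0$, or $\iota>0$ and all $L_t\ge1$. Then, for $y>0$,*
$$\mathbb P\Big[X_t>y\prod_{s<t}L_s\text{ for some }t\le\tau\Big]\le\frac{X_0+\iota T}{y}.$$

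*Proof.* With the convention $0/0=0$, the process $X_t/\prod_{s<t}L_s+\iota(T-t)$ stopped at $\tau$ is a nonnegative supermartingale. ∎

**Lemma A.2.** *Among $\lambda$ independent, identically distributed offspring, let $N$ count those in some set of positive probability.*

*(a) If $N'$ counts those in a subset of that set and $y>0$, then $\mathbb E[N'/(N+y)]\le\mathbb E[N']/(\mathbb E[N]+y)$.*

*(b) If $S$ is the sum of a nonnegative function over the offspring, then $\mathbb E[S/(N+1)]\le\mathbb E[S]/\mathbb E[N]$.*

*Proof.* For (a), use $\mathbb E[N'\mid N]=N\,\mathbb E[N']/\mathbb E[N]$ and the concavity of $x/(x+y)$. For (b), bound each summand by omitting its own offspring from $N$. Then use independence and $\mathbb E[1/(1+\mathrm{Bin}(\lambda-1,\pi))]\le1/(\lambda\pi)$. ∎

### A.2 Proof of Theorem 3.2

Throughout, $a$ is sufficiently small and $u=\ln(1/a)$. Asymptotic notation refers to $a\to0$ and is uniform in $\lambda$, $n$ and the operator. The notation $\tilde O$ hides constant powers of $u$.

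**Parameters.** Define the constants
$$\theta_p=\frac{\rho_p}{\rho_1+\rho_2},\quad \mu=\min_p(\chi_p-\theta_p\ln k_p),\quad \Lambda=\max_p\theta_p\ln k_p,\quad \beta=\frac{\min_p\theta_p\ln k_p}{8\Lambda},$$
$$K_1=K+1+\frac{K\ln k}{\mu},\quad M=\Big\lceil\frac{4K_1}{\beta}\Big\rceil,\quad J=2(4M)^{M+1},\quad Z=\Big\lceil\frac{8\Lambda JK}{\mu}\Big\rceil+2J.$$
Here $\mu>0$ because $\rho_1+\rho_2>1$. Next set
$$T=\lceil Ku/\mu\rceil,\quad D=\frac{u}{8\Lambda J},\quad d_p=a^{3c}k_p^{-\theta_pD},\quad \delta_p=a^{2c}d_p,\quad \delta=\min_p\delta_p,\quad \Gamma_b=\delta^{-(4M)^{b+1}}.$$
Choose the constant $c>0$ so that $c\le\beta/4$, $80cZ\le1$, and $k_p^{-D}\le d_p$ for both $p$. The last condition can be met because both sides are fixed powers of $a$ and $\theta_p<1$. These choices give
$$a^{1/(8J)}\le k_p^{-\theta_pD}\le a^{\beta/J},\qquad \Gamma_M=\delta^{-J/2}\le a^{-1/8},\qquad a^Kk^{-T}\ge a^{K_1}.\tag{1}$$

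We use the ladder game with these $\delta_1,\delta_2,T$. Call the copies of $0^n$ *stars*. Each initial population has $\lceil a\lambda\rceil\le2a\lambda$ stars, and its other members are decoys with level 0 and flag 0.

**Idealised mutation.** We analyse a process in which each offspring of player $p$ draws independent Poisson variables $I,I',I''$ with means $\delta_p$, $1/T$ and $\chi_p-\delta_p-1/T$. Its level is its parent's level plus $I$, and its flag is its parent's flag plus $I'$ modulo 2. It is a star exactly when its parent is a star and $I=I'=I''=0$.

The true numbers of flips in the three blocks are within total variation distance $O(1/n)$ of $(I,I',I'')$. When they agree, the two processes differ only if a 1-bit in a level block flips or a decoy mutates to $0^n$. Every level is bounded by the total number of flips so far, which has expectation $O(\lambda T)$. Summing over $2\lambda T$ mutations, the processes can be coupled up to time $T$ with failure probability $O(\lambda^2T^2/n)=\tilde O(a^2)$.

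We record two properties of idealised mutation. For $i,j\ge0$,
$$\mathbb P[I=i+j]=\mathbb P[I=i]\,\frac{\delta_p^j}{(i+1)\cdots(i+j)}.\tag{2}$$
Also, $\mathbb P[I'\text{ odd}]=(1-e^{-2/T})/2\ge1/(2T)$, and $\mathbb P[I''\ge1]$ is bounded away from zero. So for any parent and either flag value,
$$\mathbb P[I=i\text{ and the offspring is a decoy with that flag}]\ge\mathbb P[I=i]/(2T).\tag{3}$$

**Reproductive rates.** In a given generation, define
$$g_p(z)=\sum_{i\in[k_p]}\mathbb P[\text{player }p\text{'s candidate }i\text{ is chosen when its rank is set to }z],$$
where the other $2m-1$ individuals are sampled as usual. Each individual of rank $z$ in population $p$ has $g_p(z)$ offspring in expectation, and $0\le g_p(z)\le k_p$. Changing a candidate's rank from $z$ to $z'>z$ alters the matrix only if a sampled opponent has rank in $[z,z']$. Therefore
$$|g_p(z)-g_p(z')|\le k_pm\cdot(\text{proportion of opponents with rank in }[z,z']).\tag{4}$$

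**Potentials for the speed of the race.** For $h\ge0$, let $p(h)=1$ if $h$ is even and $p(h)=2$ otherwise. Let $U_h(t)$ and $V_h(t)$ be the proportions of population $p(h)$ that are decoys of rank at least $h-1$ and at least $h$, respectively. Thus $U_h$ counts the decoys of level at least $\lfloor h/2\rfloor$, and the sets counted by $U_{h+2},V_h,U_h$ are nested increasingly.

Put $t_1=0$ and $t_{h+1}=t_h+\theta_{p(h+1)}D$, so that $t_{h+2}=t_h+D$. Define
$$\eta_h(t)=k_{p(h)}^{\,t-t_{h+1}},\qquad R_h(t)=\frac{U_{h+2}(t)}{V_h(t)+\eta_h(t)}.$$
Note that $R_h(0)=0$.

**A potential comparing stars with decoys.** The following definitions are recursive in $t$. Let $b(t)$ be the number of bad generations before $t$, and define the *frontier*
$$F_t=\lfloor t/D\rfloor+J+2+Mb(t).$$
A rank is *high* for player $p$ if it is $\infty$ or corresponds to a level of at least $F_t$. Let $\hat g_p(t)$ be the maximum of $g_p$ over the high ranks. Generation $t$ is *bad* if $\min_p\hat g_p(t)\le a^{\beta/2}$. In particular, $F_{t+1}$ is determined at time $t$.

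In population $p$, a decoy of level $j$ has weight $(T\delta_p)^{F_t-j}\ge1$ if $j\ge F_t$, and weight 0 otherwise. A star has weight
$$w_p(t)=a^{-1}e^{\chi_pt}(T\delta_p)^{F_t}.$$
Let $S_p(t)$ be the total weight, and let $N_p(z,t)$ be the number of individuals of rank $z$. The *window* $W_p(t)$ consists of player $p$'s ranks at levels $F_t,\dots,F_t+M$, with either flag. Set $\Phi(0)=0$, and for $t\ge1$ set
$$\Phi(t)=\sum_{p=1}^2\ \sum_{z\in W_p(t)}\frac{S_p(t)}{N_p(z,t)+1}.$$

**Stopping.** Call $t$ *regular* if $R_h(t)\le d_{p(h)}/2$ for all $0\le h\le2Z$ and $\Phi(t)\le\Gamma_{b(t)}$. Put $\Pi_p(t)=\prod_{s<t}\hat g_p(s)$. Let $\tau$ be the first $t$ at which at least one of the following holds:

- $t$ is not regular;
- $t=T$;
- $a_1(t)a_2(t)=0$;
- $\min_p\Pi_p(t+1)\le a^K$.

For $t<\tau$, each product $\Pi_p(t+1)$ exceeds $a^K$ and has at most $T$ factors, all at most $k$. By (1), every factor is at least $a^{K_1}$, and at most $2K_1/\beta$ factors are at most $a^{\beta/2}$. Hence
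$$\hat g_p(t)\ge a^{K_1}\quad(t<\tau),\qquad b(t)\le M\ \text{ and }\ F_t+M\le Z\quad(t\le\tau).\tag{5}$$

**Lemma A.3.** *Let $t\le\tau$ be regular.*

*(a) We have $w_p(t)\ge a^{-3/4}e^{\mu t}$ and $a_p(t)\le a^{1/2}e^{-\mu t}$. If $1\le t<\tau$, then $N_p(z,t)\ge T$ for all $z\in W_p(t)$.*

*(b) In each population, the proportion with rank at least $2F_t-1$ is at most $2a^\beta$.*

*(c) If $h\le2Z$ and $t<t_{h+1}$, then $U_{h+1}(t)\le a^{3c}$. If also $k_1=k_2$, then $U_h(t)U_{h+1}(t)\le a^{3c}\eta_h(t)$.*

*Proof.* (a) By (1), (5) and $M^2+2\le J/2$,
$$\delta_p^{F_t}\ge a^{5cZ}\,k_p^{-\theta_pt}\,a^{(J+2+M^2)/(8J)}\ge a^{1/4}k_p^{-\theta_pt}.$$
This gives the bound on $w_p(t)$. For $t\ge1$ and $z\in W_p(t)$, regularity gives
$$\lambda a_p(t)w_p(t)\le S_p(t)\le a^{-1/8}(N_p(z,t)+1).$$
As $N_p(z,t)+1\le2\lambda$, the bound on $a_p(t)$ follows; it is immediate for $t=0$. If $1\le t<\tau$, then $\lambda a_p(t)\ge1$, so $N_p(z,t)+1\ge a^{-5/8}\ge T+1$.

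(b) We have $\eta_{h+2j}=k_{p(h)}^{-jD}\eta_h\le d_{p(h)}^j\eta_h$, and regularity gives $U_{h+2}\le\frac12d_{p(h)}(U_h+\eta_h)$. Induction on $j$ yields
$$U_{h+2j}(t)\le d_{p(h)}^{\,j}\max\{1,\eta_h(t)\}\qquad(h+2j\le2Z+2).\tag{6}$$
Let $i=\lfloor t/D\rfloor+1$. For $h\in\{2i,2i+1\}$ we have $t_{h+1}\ge iD>t$, so $\eta_h(t)\le1$. By (6) and (1), decoys of level at least $i+J$ have proportion at most $a^\beta$. These include all decoys of rank at least $2F_t-1$. The stars add at most $a^{1/2}\le a^\beta$.

(c) Choose $i$ with $t_i\le t<t_{i+1}$, so that $1\le i\le h$. Bound $U_i,U_{i+1},\dots$ by applying (6) from the starting indices $i$ and $i-1$. The first two bounds are
$$U_i(t)\le1,\qquad U_{i+1}(t)\le d_{p(i-1)}\eta_{i-1}(t)=a^{3c}k_{p(i-1)}^{\,t-t_{i+1}}.$$
For $j\ge i$, the bound on $U_{j+2}$ is $d_{p(j)}\le a^{3c}$ times the bound on $U_j$. This proves the first claim.

If $k_1=k_2$, the product of the two displayed bounds is $a^{3c}\eta_i(t)$. Passing from the pair $(j,j+1)$ to $(j+1,j+2)$ multiplies the product of the bounds by $d_{p(j)}\le k^{-\theta_{p(j)}D}=\eta_{j+1}(t)/\eta_j(t)$. This proves the second claim. ∎

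The next lemma is the speed limit. It is the only place where we use the assumption that $k_1=k_2$ or the operator is fair.

**Lemma A.4.** *With probability $1-\tilde O(a^{2c})$, we have $R_h(\tau)\le d_{p(h)}/2$ for all $0\le h\le2Z$.*

*Proof.* Fix $h$, put $p=p(h)$, and let $t<\tau$. We omit the argument $t$. Let $g^-$ and $g^+$ be the minimum and maximum of $g_p(z)$ over finite $z\ge h$. A decoy's rank cannot fall when $I'=0$, so
$$\mathbb E_t[V_h(t+1)]\ge(1-1/T)g^-V_h.$$

Consider a parent of level at most $\lfloor h/2\rfloor$, possibly a star. By (2), its offspring exceeds level $\lfloor h/2\rfloor$ with at most $2\delta_p$ times the probability of having exactly that level. By (3), this is at most $4T\delta_p$ times the probability of having rank $h$. All other parents are counted by $U_{h+2}$. Hence
$$\mathbb E_t[U_{h+2}(t+1)]\le g^+U_{h+2}+4T\delta_p\,\mathbb E_t[V_h(t+1)].$$

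Set
$$\omega=\frac{(g^+-g^-)V_h}{g^-V_h+k_p\eta_h}.$$
Since $g^+\le k_p$, we have $g^+(V_h+\eta_h)\le(1+\omega)(g^-V_h+k_p\eta_h)$. Lemma A.2(a) and $\eta_h(t+1)=k_p\eta_h$ now give
$$\mathbb E_t[R_h(t+1)]\le\frac{1+\omega}{1-1/T}R_h+4T\delta_p.\tag{7}$$

By (4), $g^+-g^-\le k_p\min\{1,mU_{h+1}\}$. We bound $\omega$ in three cases.

- If $t\ge t_{h+1}$, then $\omega\le1/\eta_h\le2^{-(t-t_{h+1})}$.
- If $t<t_{h+1}$ and $k_1=k_2$, then $\omega\le mU_hU_{h+1}/\eta_h\le a^{2c}$ by Lemma A.3(c).
- Suppose $t<t_{h+1}$ and the operator is fair. By Lemma A.3(a) and (c), all sampled opponents have rank below $h$ with probability at least $1-m(a^{3c}+a^{1/2})\ge1/2$. A candidate of rank at least $h$ is then undefeated. Thus $g^-\ge1/(2m)$, and $\omega\le2km^2a^{3c}\le2ka^c$.

The values of $\omega$ therefore sum to $O(1)$ over $t<\tau$, and the factors in (7) have product $O(1)$. Apply Lemma A.1 with $y$ a sufficiently small constant multiple of $d_p$. The failure probability is $O(T^2\delta_p/d_p)=\tilde O(a^{2c})$. Finally, sum over the constantly many values of $h$. ∎

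We next show that some decoys near the frontier can imitate any high-ranked individual, including a star.

**Lemma A.5.** *Let $1\le t<\tau$ and $\Gamma=\Gamma_{b(t)}$. For each $p$ there is a $z\in W_p(t)$ with*
$$g_p(z)\ge\frac{\hat g_p(t)}{2(M+1)(2\Gamma)^M}.$$

*Proof.* Write $F=F_t$, and let $z_0$ be a high rank attaining $\hat g_p(t)$. If $z_0\in W_p(t)$ we are done, so assume $z_0\ge2F$.

Call an individual an *outlier* if its rank is at least $2F$. Every outlier has weight at least 1, and the ranks $2F,\dots,2F+M$ lie in both windows. Regularity and Lemma A.3(a) therefore show that, in either population,
$$\#\{\text{outliers}\}\le2\Gamma\cdot\#\{\text{individuals of rank }z\}\qquad(2F\le z\le2F+M).\tag{8}$$

Expand $g_p(z_0)$ as a sum over candidate positions $i$ and assignments of ranks to the other $2m-1$ positions. Each term is the probability of the assignment times the probability that $i$ is chosen from the resulting matrix. By Lemma A.3(b) and (5), assignments with more than $M$ outliers contribute at most
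$$k(4ma^\beta)^M\le ka^{2K_1}\le\hat g_p(t)/2.$$

In each remaining term, list the distinct ranks of the outliers, including position $i$, in increasing order. Replace them by $2F,2F+1,\dots$; at most $M+1$ values are needed. This preserves all comparisons between ranks, including equalities, so it preserves the payoff matrix.

Terms with the same image have the same $i$, the same outlier positions, and the same ranks in all other positions. By (8) and independence, their assignments have total probability at most $(2\Gamma)^M$ times that of the image assignment. Each image is a term of $g_p(z)$ for some $2F\le z\le2F+M$. Thus
$$\hat g_p(t)/2\le(2\Gamma)^M\sum_{z=2F}^{2F+M}g_p(z),$$
and the lemma follows. ∎

**Lemma A.6.** *With probability $1-\tilde O(\delta)$, we have $\Phi(\tau)\le\Gamma_{b(\tau)}$.*

*Proof.* Let $t<\tau$ and $\Delta=F_{t+1}-F_t$. For $z'\in W_p(t+1)$, write $\bar N(z')=\mathbb E_t[N_p(z',t+1)]$. By Lemma A.2(b), the corresponding term of $\Phi(t+1)$ has conditional expectation at most $\mathbb E_t[S_p(t+1)]/\bar N(z')$.

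Split $\mathbb E_t[S_p(t+1)]=S^{\rm new}+S^{\rm old}$, where $S^{\rm new}$ is the contribution of decoy offspring whose parent has level below $F_t$. Such parents include the stars.

Take such a parent, of level $j$, and put $\pi=\mathbb P[I=F_{t+1}-j]$. By (2), each of its offspring contributes at most $e^{1/T}\pi$ to $S^{\rm new}$. By (2), (3) and (5), that offspring has rank $z'$ with probability at least $\pi(\delta/Z)^M/(2T)$. Therefore
$$S^{\rm new}/\bar N(z')=\tilde O(\delta^{-M}).$$

For the rest, note that $\mathbb E[(T\delta_p)^{-I}]\le e^{1/T}$. Also, a star survives mutation with probability $e^{-\chi_p}$, and $e^{-\chi_p}w_p(t+1)=(T\delta_p)^\Delta w_p(t)$. Hence
$$S^{\rm old}\le e^{1/T}(T\delta_p)^\Delta\,\hat g_p(t)\,S_p(t).\tag{9}$$
We compare this with $\bar N(z')$ in three cases.

*Case 1: $t=0$.* Here $S_p(0)\le2\lambda(T\delta_p)^{F_0}$. Every parent has level 0, so (3) gives $\bar N(z')=\Omega(\lambda\delta_p^{F_1+M}/T)$. Thus $S^{\rm old}/\bar N(z')=\tilde O(\delta^{-M})$.

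*Case 2: $t\ge1$ is not bad.* Then $\Delta\in\{0,1\}$ and $\hat g_p(t)>a^{\beta/2}$. By (4) and Lemma A.3(b), every high rank $z$ satisfies
$$g_p(z)\ge\hat g_p(t)-2kma^\beta\ge(1-1/T)\hat g_p(t).$$
Take $z=z'-2\Delta\in W_p(t)$. Counting offspring with $I=\Delta$ and $I'=0$ gives
$$\bar N(z')\ge(1-O(1/T))\,\delta_p^\Delta\,\hat g_p(t)N_p(z,t).$$
Since $N_p(z,t)\ge T$, it follows from (9) that
$$\frac{S^{\rm old}}{\bar N(z')}\le(1+O(1/T))\,T^\Delta\,\frac{S_p(t)}{N_p(z,t)+1}.$$
The map $z'\mapsto z$ is a bijection between the two windows.

*Case 3: $t\ge1$ is bad.* Then $\Delta\in\{M,M+1\}$. Take $z$ from Lemma A.5. The level of $z'$ exceeds that of $z$ by between 0 and $2M+1$, so (3) gives $\bar N(z')=\Omega(\delta^{2M+1}g_p(z)N_p(z,t)/T)$. Thus
$$\frac{S^{\rm old}}{\bar N(z')}\le O(T)\,\delta^{-2M-1}\,\Gamma_{b(t)}^M\,\frac{S_p(t)}{N_p(z,t)+1}.$$

Sum over $p$ and the constantly many $z'$, and use $\delta^{-2M-1}\le\Gamma_{b(t)}$. We obtain
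$$\mathbb E_t[\Phi(t+1)]\le L_t\Phi(t)+\tilde O(\delta^{-M}),$$
where $L_t\ge1$ equals $1$, $(1+O(1/T))T^\Delta$ and $O(T)\Gamma_{b(t)}^{M+1}$ in the three cases. The frontier moves at most $Z$ times, so
$$\prod_{t<\tau}L_t\le\tilde O(1)\prod_{b<b(\tau)}\Gamma_b^{M+1}.$$
Lemma A.1 with $y=\delta^{-M-1}$ shows that, with probability $1-\tilde O(\delta)$,
$$\Phi(\tau)\le\delta^{-M-2}\prod_{b<b(\tau)}\Gamma_b^{M+1}\le\Gamma_{b(\tau)}.$$
The last inequality follows by induction from $\delta^{-M-2}\le\Gamma_0$ and $\Gamma_b^{M+2}\le\Gamma_{b+1}$. ∎

*Proof of Theorem 3.2.* In the idealised process, $\mathbb E_t[a_p(t+1)]\le\hat g_p(t)a_p(t)$. By Lemma A.1 with $\iota=0$ and $y=1$, with probability at least $1-4a$ we have $a_p(t)\le\Pi_p(t)$ for both $p$ and all $t\le T$.

Suppose that this event and those of Lemmas A.4 and A.6 occur. Then $\tau$ is regular, so one of the other stopping conditions holds.

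- If $\tau=T$, then Lemma A.3(a) gives $a_p(T)\le e^{-\mu T}\le a^K$.
- If $a_1(\tau)a_2(\tau)=0$, then $\tau\ge1$ and the equilibrium is already lost.
- Otherwise $\tau<T$, and $a_p(\tau+1)\le\Pi_p(\tau+1)\le a^K$ for some $p$.

In every case $T_{\rm dep}^{a^K}\le T=O(\ln(1/a))$. Including the coupling with true mutation, the failure probability is $4a+\tilde O(a^{2c}+\delta+a^2)$, which is at most $a^c$ for small $a$. ∎

### A.3 Proof of Theorem 3.4

Let $4\nu=1-\rho_1-\rho_2$ and $v=f(x^*,y^*)$. Fix a generation $t$. Let $\pi_1$ and $\pi_2$ be the probabilities, over the reference sample, that $x^*$ and $y^*$ would be marked if they were candidates.

Suppose $y^*$ is not a reference individual. Then $x^*$ has payoff greater than $v$ against every reference $y$, so $x^*$ would be marked if $v^-\le v$. If instead $v^->v$, then $v^+>v$, and $y^*$ would be marked because $f(x,y^*)\le v$ for all $x$. The argument is symmetric when $x^*$ is not a reference individual. Hence
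$$\pi_1+\pi_2\ge1-s^2a_1(t)a_2(t).\tag{10}$$

A random candidate is marked only if its worst-case payoff is strictly better than those of all $s$ reference individuals of its player. By exchangeability, this has probability at most $1/(s+1)$. When no other candidate is marked, a marked candidate is chosen with probability 1 and an unmarked one with probability $1/k_p$. So the expected number of offspring of each copy of player $p$'s equilibrium strategy is at least
$$k_p\pi_p+(1-\pi_p)-k_p^2/s\ \ge\ k_p^{\pi_p}(1-k_p^2/s),$$
where we used the convexity of $\pi\mapsto k_p^\pi$. For sufficiently large constants $s$ and $n_0$, it follows that
$$\mathbb E_t[a_p(t+1)]\ge a_p(t)\,k_p^{\pi_p-\rho_p-\nu/2}.$$
As $\lambda a_p(t+1)$ is conditionally binomial, a Chernoff bound gives a constant $c'>0$ such that
$$a_p(t+1)\ge a_p(t)\,k_p^{\pi_p-\rho_p-\nu}\tag{11}$$
except with probability $e^{-c'\lambda a_p(t)}$.

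Let $\Psi_t=a_1(t)^{1/\ln k_1}a_2(t)^{1/\ln k_2}$, and note that $\Psi_t^{\ln k}\le a_1(t)a_2(t)\le\Psi_t^{1/2}$. When (11) holds for both players,
$$\Psi_{t+1}\ge\Psi_t\,e^{\pi_1+\pi_2-1+2\nu}.$$
If $s^2a_1(t)a_2(t)\le\nu$, then (10) gives $\Psi_{t+1}\ge e^\nu\Psi_t$. Otherwise $\Psi_{t+1}\ge\Psi_t/e\ge\psi$, where $\psi=\nu^2/(es^4)$. Until (11) first fails, we therefore have $\Psi_t\ge\min\{e^{\nu t}\Psi_0,\psi\}$. Set $\gamma=\psi^{\ln k}$. Since $\Psi_0^{\ln k}\ge a^\kappa$, this gives
$$a_1(t)a_2(t)\ge\min\{k^{\nu t}a^\kappa,\gamma\}.$$

The right-hand side equals $\gamma$ after $O(\ln(1/a))$ generations. In each of these generations, a first failure has probability at most $2e^{-c'\gamma\lambda a^\kappa}$. In each later generation, it has probability at most $2e^{-c'\gamma\lambda}$. A union bound with $c=c'\gamma/2$ and $C$ sufficiently large completes the proof. ∎
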